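# The Label Sets a Floor: Trait–State Limits for Every Adaptive Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label averages a function of a latent Gaussian process over a horizon $T$, its variance is an $O(1)$ trait term plus an $O(T^{-1})$ state term (Zhang 2026a). That variance is the Bayes risk of observing nothing. We extend the decomposition to the Bayes risk of every protocol with $o(T)$ linear measurements, even if they are noise-free, arbitrarily long, and chosen adaptively. The main tool is an inequality that controls what a Gaussian posterior knows about a nonlinear time average.

First, the risk is asymptotically that of a one-dimensional *level* problem plus a protocol-independent *texture* floor. This holds for all square-integrable labels and correlations, including signed and long-memory correlations. Second, for integrable correlations and under a mild moment condition, the best adaptive protocol with $n\le T$ noisy windows explains a fraction of order $n/T$ of the state variance. For fixed protocols we also find the best label-independent constant for the texture. Third, for the time an Ornstein–Uhlenbeck state with correlation time $\tau$ spends above a high threshold $a$, the critical budget is of order $a^2T/\tau$ for fixed protocols and $T/(a^2\tau)$ for adaptive ones.

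## 1. Introduction

A benchmark that has reached the ceiling of its acquisition protocol can still be improved by changing the protocol. One may lengthen the windows, buy a better sensor, or let early readings decide where to look next. It is therefore useful to know which part of the error survives every redesign under a given budget.

Zhang (2026a) introduced a model for such questions, in which a stable trait and a stationary state generate a time-averaged label $\Theta$. Theorem 1 of that paper states, for nonnegative state correlations satisfying a summability condition, that

$$
\operatorname{Var}\Theta=C_g(\alpha)+A_{\rm state}/T+o(T^{-1}).\tag{1}
$$

Its Theorem 2 shows that one prescribed window explains a fraction of order $1/T$ of the state term. Neither statement limits what a better protocol could do. The exact risk identity in that paper needs a deterministic posterior covariance, so it does not cover adaptive acquisition.

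This paper has three results. First, we decompose the Bayes risk uniformly over all adaptive linear protocols with $o(T)$ measurements (Theorem 1). The empty protocol gives (1), now without a sign condition, and the range $o(T)$ cannot be enlarged. Second, we prove that the $1/T$ law for one window is optimal in order, per measurement, over all adaptive noisy-window protocols (Theorem 2). Third, we find the critical budgets for high-threshold occupation labels, where adaptivity saves a factor of order $a^4$ (Theorem 3).

## 2. Related Work

The model, expansion (1), and the fixed-protocol risk identity are due to Zhang (2026a). A sequel treats identification, calibration, and design for protocols chosen before an object is measured (Zhang 2026b). Hermite computations of long-horizon variances are classical (Breuer and Major 1983), and we claim nothing new for the variance alone. Our contribution concerns the variance left after conditioning on adaptively acquired data.

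For linear targets under a Gaussian prior, adaptive placement of a fixed number of measurements does not help (Traub, Wasilkowski, and Woźniakowski 1988). For excursion volumes there are sequential designs with consistency guarantees (Vazquez and Piera Martinez 2006; Bect, Bachoc, and Ginsbourger 2019). Sharp errors are known for occupation times sampled on fine grids (Altmeyer 2021; Ivanovs and Podolskij 2020). We let the horizon grow and bound all designs at once.

The closest analogue of our main tool is the revealment inequality of Schramm and Steif (2010). It concerns coordinate queries of independent bits, whereas each of our queries may involve the whole correlated path. Hilbert–Schmidt bounds like the one behind Theorem 2(b) are familiar from nonadaptive sketching (Andoni et al. 2013). The protocol in Theorem 3 borrows bisection from adaptive sensing (Davenport and Arias-Castro 2012; Malloy and Nowak 2014).

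## 3. Temporal-Aggregate Learning with Adaptive Protocols

Let $0\le\alpha<1$, $g\in L^2(\phi)$, and

$$
Z(t)=\sqrt\alpha\,M+\sqrt{1-\alpha}\,X(t),\qquad
\Theta=\frac1T\int_0^Tg\{Z(t)\}\,dt .
$$

Here $\phi$ is the standard normal density and $M\sim\mathcal N(0,1)$. The state $X$ is an independent, centered, unit-variance stationary Gaussian process with correlation $\rho$. We assume continuous paths so that adaptively placed measurements are well defined. Put

$$
\Lambda_j=\int_{\mathbb R}|\rho|^j,\qquad \tau_k=\int_0^\infty\rho^k,\qquad
\|g\|_*^2=\mathbb E\{(1+U^2)g(U)^2\},
$$

where $U\sim\mathcal N(0,1)$. **Throughout, $\Lambda_2<\infty$.** Let $C_g(r)=\operatorname{Cov}\{g(U),g(U')\}$ for standard bivariate normals with correlation $r$. Unmarked time integrals run over $[0,T]$, bars denote time averages, and $\|\cdot\|$ is the $L^2$ norm of a random variable. The letter $C$ denotes absolute constants.

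**Protocols.** At step $d$, a protocol $\pi$ selects a finite signed measure $\chi_d$ on $[0,T]$ and a noise level $\nu_d\ge0$. It observes

$$
Y_d=\int Z\,d\chi_d+\nu_d\varepsilon_d ,
$$

where $\varepsilon_d$ is a fresh standard normal variable. These choices, and the decision to stop, may depend measurably on earlier observations and an independent random seed.

The protocol has *budget* $n$ if its number of measurements $D$ satisfies $\mathbb E(D\mid M)\le n$ almost surely. A hard cap $D\le n$ is a special case. The protocol is *fixed* if all its choices are deterministic. With $\mathcal F$ generated by the seed and the observations, its risk and explainability are

$$
R_\pi=\mathbb E\operatorname{Var}(\Theta\mid\mathcal F),\qquad
\mathcal I_\pi=1-R_\pi/\operatorname{Var}\Theta .
$$

**Texture.** Expand $g_m(x)=g(\sqrt\alpha m+\sqrt{1-\alpha}\,x)=\sum_{k\ge0}\beta_k(m)H_k(x)/k!$ in probabilists' Hermite polynomials, and let $b_k=\mathbb E\beta_k(M)^2/k!$. Mehler's formula gives

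$$
C_g\{\alpha+(1-\alpha)r\}=C_g(\alpha)+\sum_{k\ge1}b_kr^k.\tag{2}
$$

With $f_m(x)=g_m(x)-\beta_0(m)-\beta_1(m)x$, write

$$
\Theta=\beta_0(M)+\beta_1(M)\bar X+N,\qquad N=\frac1T\int f_M\{X(t)\}\,dt .
$$

We call $N$ the *texture*. By dominated convergence, its variance $V_T$ satisfies

$$
TV_T=\frac1T\sum_{k\ge2}b_k\iint\rho(s-t)^k\,ds\,dt\ \longrightarrow\ A_{\rm tex}:=2\sum_{k\ge2}b_k\tau_k .
$$

Each $\tau_k$ here is nonnegative, being a limit of variances. We have $A_{\rm tex}>0$ if $g$ is not affine and either $\rho\ge0$ or $\alpha>0$. In the latter case $b_2=(1-\alpha)^2C_g''(\alpha)/2>0$. When $\Lambda_1<\infty$, the constant in (1) is $A_{\rm state}=2b_1\tau_1+A_{\rm tex}$.

**Level.** Let $\eta=\operatorname{Var}\bar X$ and $\alpha_T=\operatorname{Var}\bar Z=\alpha+(1-\alpha)\eta$. Define the *level* and its risk by

$$
L=\int_{\mathbb R} g\big(\bar Z+\sqrt{1-\alpha_T}\,u\big)\phi(u)\,du,\qquad
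R^{\rm lev}_\pi=\mathbb E\operatorname{Var}(L\mid\mathcal F).
$$

The level is a function of the single Gaussian variable $\bar Z$, and $\operatorname{Var}L=C_g(\alpha_T)$. Its expansion $L=\sum_k\beta_k(M)\eta^{k/2}H_k(\bar X/\sqrt\eta)/k!$ shows that

$$
L=\beta_0(M)+\beta_1(M)\bar X+\Xi,\qquad
\|\Xi\|^2=\sum_{k\ge2}b_k\eta^k\le\eta^2C_g(1).\tag{3}
$$

Here $\eta\le T^{-1}\int_{-T}^T|\rho|$. This is at most $\Lambda_1/T$, and it is $o(T^{-1/2})$ because $\rho\in L^2$.

## 4. A Posterior Inequality as a Common Tool

In this section we fix $M=m$, so a protocol measures $X$. Let $\mathcal G$ be its record. Given the past, the next measurement is a fixed linear functional plus Gaussian noise. By induction the posterior stays Gaussian, and each step subtracts a positive semidefinite kernel of rank at most one from its covariance. On $\{D=d\}$ the final posterior is that of step $d$.

Thus, given $\mathcal G$, the process $X$ has a random mean $\mu_t$ and a random covariance

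$$
Q(s,t)=\rho(s-t)-q(s,t),\qquad q(s,t)=\sum_{d\le D}\psi_d(s)\psi_d(t).
$$

Write $q_t=q(t,t)$ and $e_t=\mathbb Eq_t$. Then $\mathbb E\mu_t=0$ and $\mathbb E\mu_t^2=e_t$.

We write $\preceq$ for the operator order on $L^2[0,T]$. A continuous kernel with $0\preceq k\preceq K$ satisfies

$$
\int k(s,t)^2\,dt\le K\,k(s,s),\tag{4}
$$

because $\{\int k(s,t)v(t)dt\}^2\le k(s,s)\langle v,kv\rangle$ for every $v$. If $\Lambda_1<\infty$, then $Q$, $q$, and each rank-one term of $q$ are $\preceq\rho\preceq\Lambda_1$. Hence

$$
\int q_t\,dt\le\Lambda_1D.\tag{5}
$$

**Proposition 1 (Posterior inequality).** *Suppose $\mathbb Ef(U)=\mathbb E\{Uf(U)\}=0$, and $Q\preceq K$ almost surely for a constant $K$. Then*

$$
\Big\|\mathbb E\Big[\int f\{X(t)\}dt\,\Big|\,\mathcal G\Big]\Big\|^2
\le C\|f\|_*^2\;\mathbb E\Big[(K+\Lambda_2)\int q_t\,dt+\iint\big(q^2+|\rho q|\big)\Big],\tag{6}
$$

*where products of kernels are pointwise. If $\Lambda_1<\infty$, the left side is at most $C\Lambda_1^2\|f\|_*^2\,\mathbb ED$.*

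*Proof.* The last assertion follows from (6) with $K=\Lambda_1$, using (4), (5), $\Lambda_2\le\Lambda_1$, and $|q(s,t)|\le(q_s+q_t)/2$.

To prove (6), normalize $\mathbb Ef(U)^2=1$ and assume $\kappa=\|f\|_*^2$ is finite; note that $\kappa\ge1$. Write $f_t=f\{X(t)\}$, $\ell_t=\mathbb E(f_t^2\mid\mathcal G)$, and $\theta=e^{-6}$. Call $t$ *free* on the $\mathcal G$-measurable event

$$
F_t=\{q_t\le\theta,\ |\mu_t|\le1,\ \ell_t\le4\}.
$$

*Step 1: few times are not free.* We claim

$$
\Pr(F_t^c)+\mathbb E(\ell_t;F_t^c)\le C\kappa e_t.\tag{7}
$$

This is a change-of-measure argument in the style of Wald (1947). On $F_t$, the logarithm of the ratio of the posterior density of $X(t)$ to $\phi$ is

$$
-\tfrac12\log(1-q_t)+\frac{x^2}2-\frac{(x-\mu_t)^2}{2(1-q_t)}
\ \ge\ x\mu_t-\frac{\mu_t^2}2-q_t(x-\mu_t)^2
\ \ge\ x\mu_t-\mu_t^2-2q_tx^2 .
$$

Apply $e^z\ge1+z$ and integrate against $f^2\phi$. With $\gamma=\mathbb E\{Uf(U)^2\}$, so that $\gamma^2\le\kappa$, we obtain

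$$
\ell_t\ge1+\gamma\mu_t-\mu_t^2-2\kappa q_t\quad\text{on }F_t .
$$

Since $\mathbb E\ell_t=1$ and $\mathbb E\mu_t=0$, Cauchy–Schwarz gives

$$
\mathbb E(\ell_t;F_t^c)\le\Pr(F_t^c)+\gamma\,\mathbb E(\mu_t;F_t^c)+3\kappa e_t
\le2\Pr(F_t^c)+4\kappa e_t .
$$

Markov's inequality gives $\Pr(F_t^c)\le(1+\theta^{-1})e_t+\frac14\mathbb E(\ell_t;F_t^c)$. These two bounds imply (7).

*Step 2: subtract what is still hidden.* Let $f_t^\sharp$ be $f_t$ minus its posterior least-squares projection on $1$ and $X(t)$. Put

$$
\zeta_t=f_t-\mathbf 1_{F_t}f_t^\sharp,\qquad
\Gamma_{st}=\mathbb E(f_s^\sharp f_t^\sharp\mid\mathcal G),\qquad
\Gamma^0_{st}=\mathbb E(f_sf_t).
$$

Because $\mathbb E\{X(s)\mid X(t),\mathcal G\}$ is affine in $X(t)$, we also have $\mathbb E(f_sf_t^\sharp\mid\mathcal G)=\Gamma_{st}$. Moreover $\mathbb E(f_t^\sharp\mid\mathcal G)=0$. Jensen's inequality and expansion of the product therefore give

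$$
\Big\|\mathbb E\Big[\int f_t\,dt\,\Big|\,\mathcal G\Big]\Big\|^2\le\iint\mathbb E(\zeta_s\zeta_t),\qquad
\mathbb E(\zeta_s\zeta_t)=\Gamma^0_{st}-\mathbb E(\Gamma_{st};F_s\cup F_t).\tag{8}
$$

Let $u_k(x,v)=\partial_x^k\,\mathbb Ef(x+\sqrt{1-v}\,U)$. On $F_t$,

$$
\zeta_t=u_0(\mu_t,q_t)+u_1(\mu_t,q_t)\{X(t)-\mu_t\}.
$$

The functions $u_0,u_1$ vanish at $(0,0)$ and are Lipschitz by Lemma S1. Off $F_t$ we have $\zeta_t=f_t$. Using (7), we get

$$
\mathbb E\zeta_t^2\le C\|f\|_*^2\,e_t.\tag{9}
$$

Let $r_{st}$ be the posterior correlation of $X(s)$ and $X(t)$, set to zero if either variance vanishes. Let $c_k(t)$ be the orthonormal Hermite coefficients of $f_t$ under the posterior. Mehler's formula and (4) give

$$
\Gamma_{st}=\sum_{k\ge2}r_{st}^k\,c_k(s)c_k(t),\qquad
\int\mathbf 1_{F_t}\,r_{st}^2\,dt\le2K\quad\text{for every }s.\tag{10}
$$

The second bound holds however small $Q(s,s)$ is.

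*Step 3: integrate over pairs.* By (9) and Cauchy–Schwarz, the pairs with $|\rho(s-t)|>\theta$ contribute at most $C\kappa\theta^{-2}\Lambda_2\int e_t$ to (8). For the other pairs, split $F_s\cup F_t$ according to whether one or both times are free.

If $t$ is free and $s$ is not, then $|\Gamma_{st}|\le r_{st}^2\sqrt{\ell_s\ell_t}\le r_{st}^2(1+\ell_s)$. By (10) and (7), this case and its mirror image contribute at most $C\kappa K\int e_t$.

It remains to bound $\Gamma^0_{st}-\mathbb E(\Gamma_{st};F)$, where $F=F_s\cap F_t$ and $|\rho|\le\theta$. We suppress the arguments of $\rho,q,Q$. On $F$ we have $|q|\le\theta$ and $|Q|\le2\theta$. With the function $\Psi$ of Lemma S1,

$$
\Gamma_{st}=Q^2\,\Psi(\mu_s,q_s,\mu_t,q_t,Q),\qquad
\Gamma^0_{st}=\rho^2\,\Psi(0,0,0,0,\rho).
$$

First replace $Q$ by $\rho$, which costs at most $C|q|(|\rho|+|q|)$. Then apply Taylor's theorem in the other four variables. There are *deterministic* numbers $d_1,d_2$, depending on $s-t$ and bounded by $C$, such that on $F$

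$$
\big|\Gamma_{st}-\Gamma^0_{st}-\rho^2(d_1\mu_s+d_2\mu_t)\big|
\le C\big\{\rho^2(\mu_s^2+\mu_t^2+q_s+q_t)+|\rho q|+q^2\big\}.
$$

The linear terms nearly cancel in expectation. Indeed, by (7),

$$
|\mathbb E(\mu_s;F)|=|\mathbb E(\mu_s;F^c)|\le\tfrac12\{e_s+\Pr(F^c)\}\le C\kappa(e_s+e_t),
$$

and likewise for $\mu_t$. Since $|\Gamma^0_{st}|\le\rho^2$, we conclude that

$$
|\Gamma^0_{st}-\mathbb E(\Gamma_{st};F)|\le C\kappa\rho^2(e_s+e_t)+C\,\mathbb E(|\rho q|+q^2).
$$

Integration proves (6). ∎

No smoothness of $f$ was used, so the proposition covers occupation labels.

## 5. Trait–State Limits for Every Protocol

**Theorem 1 (Decomposition of the Bayes risk).** *Let $g\in L^2(\phi)$ and $\rho\in L^2(\mathbb R)$. There are numbers $\delta=\delta(n,T)$ such that every protocol with budget $n$ satisfies*

$$
\big|R_\pi-R_\pi^{\rm lev}-V_T\big|\le
2\delta\,\min\big\{R_\pi^{\rm lev},\,C_g(\alpha_T)-R_\pi^{\rm lev}\big\}^{1/2}+3\delta^2,\tag{11}
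$$

*and*

- *(i) $\delta=o(T^{-1/2})$ as $T\to\infty$ with $n=o(T)$;*
- *(ii) $\delta\le C\Lambda_1\|g\|_*\sqrt{n+1}\,/\,T$ for all $n,T$, if $\Lambda_1$ and $\|g\|_*$ are finite.*

*In particular, if $A_{\rm tex}>0$ and $n=o(T)$, then uniformly over protocols with budget $n$,*

$$
R_\pi=\{1+o(1)\}\Big(R_\pi^{\rm lev}+\frac{A_{\rm tex}}T\Big).\tag{12}
$$

*Proof.* Let $\mathcal G^+=\sigma(\mathcal F,M,\bar Z)$ and $\hat N=\mathbb E(N\mid\mathcal G^+)$. Define $\delta=\|\Xi\|+\sup_\pi\|\hat N\|$, with the supremum over protocols with budget $n$.

Put $J=\hat N-\Xi$, so that $\|J\|\le\delta$ and $\mathbb E(\Theta\mid\mathcal G^+)=L+J$. Write $P$ for conditional expectation given $\mathcal F$. Orthogonality gives

$$
R_\pi=V_T-\|\hat N\|^2+\|(I-P)(L+J)\|^2.\tag{13}
$$

Hence $R_\pi-R_\pi^{\rm lev}-V_T$ differs from $2\langle L-PL,J\rangle$ by at most $\delta^2$.

The inner product is at most $\delta(R_\pi^{\rm lev})^{1/2}$ in absolute value. For a second bound, note that $J$ is orthogonal to constants and to $\beta_0(M)+\beta_1(M)\bar X$. By (3),

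$$
|\langle L-PL,J\rangle|=|\langle\Xi,J\rangle-\langle PL-\mathbb EL,J\rangle|
\le\delta^2+\delta\{C_g(\alpha_T)-R_\pi^{\rm lev}\}^{1/2}.
$$

This proves (11). By (3), $\|\Xi\|$ satisfies both (i) and (ii), so only $\hat N$ remains.

For (ii), given $M=m$, the field $\mathcal G^+$ is the record of a protocol with at most $n+1$ expected measurements. Proposition 1 yields

$$
\mathbb E(\hat N^2\mid M=m)\le C\Lambda_1^2\|f_m\|_*^2\,(n+1)/T^2 .
$$

The triangle inequality gives $\|f_m\|_*\le5\|g_m\|_*$. Since $\mathbb E\{X(0)^2\mid Z(0)\}\le1+Z(0)^2$, we also have $\mathbb E\|g_M\|_*^2\le2\|g\|_*^2$. This proves (ii).

For (i), replacing $g$ by $\tilde g$ changes $\sqrt T\hat N$ by at most $\Lambda_2^{1/2}\|g(U)-\tilde g(U)\|$ in norm. We may therefore assume that $g$ is bounded, so that $\sup_m\|f_m\|_*<\infty$.

Fix $K\ge1$. Given $M$, first reveal every Karhunen–Loève coefficient of $X$ on $[0,T]$ whose eigenvalue exceeds $K$. Then run $\pi$ unchanged and reveal $\bar Z$. The extra information can only increase $\|\hat N\|$.

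By Lemma S2, the squares of the revealed eigenvalues sum to at most $\epsilon_KT$, where $\epsilon_K\to0$ as $K\to\infty$. The covariance left after this first stage is $\preceq K$. So $Q\preceq K$, and the later measurements add to $q$ a kernel $\preceq K$ of rank at most $D+1$. Consequently

$$
\mathbb E\int q_t\,dt\le\frac{\epsilon_KT}K+K(n+1),\qquad
\mathbb E\iint q^2\le2\epsilon_KT+2K^2(n+1).
$$

Also $\mathbb E\iint|\rho q|\le(\Lambda_2T\,\mathbb E\iint q^2)^{1/2}$. For $n=o(T)$, (6) now bounds $\limsup_T\sup_\pi T\|\hat N\|^2$ by a multiple of $\epsilon_K+\sqrt{\epsilon_K}$, with a factor independent of $K$. Letting $K\to\infty$ proves (i).

Finally, (12) follows from (11), (i), and $2\delta(R_\pi^{\rm lev})^{1/2}\le\delta V_T^{-1/2}(R_\pi^{\rm lev}+V_T)$. ∎

For the empty protocol the minimum in (11) vanishes, leaving

$$
\operatorname{Var}\Theta=C_g(\alpha_T)+A_{\rm tex}/T+o(T^{-1}).
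$$

If $\rho$ is integrable, then $T\eta\to2\tau_1$, and (2) turns this into (1). Zhang's hypotheses force integrability whenever $b_1>0$. This includes mean labels, occupation labels, and every nonconstant $g$ when $\alpha>0$.

Theorem 1 also covers $\rho(u)\sim u^{-\beta}$ with $1/2<\beta\le1$, where $A_{\rm state}$ is infinite for those labels. Square integrability cannot be dropped when $b_2>0$, since $TV_T\to\infty$ without it.

For a fixed protocol the level risk is explicit. The variable $\bar Z+\sqrt{1-\alpha_T}\,U$ is standard normal, so Mehler's formula gives

$$
R_\pi^{\rm lev}=C_g(\alpha_T)-C_g(\bar q_\pi),\qquad
\bar q_\pi=\operatorname{Var}\mathbb E(\bar Z\mid\mathcal F).\tag{14}
$$

**Corollary 1 (Best risk under a budget).** *Let $A_{\rm tex}>0$, and let $R(n,T)$ be the infimum of $R_\pi$ over protocols with integer budget $n\ge1$. As $T\to\infty$,*

$$
T\,R(n,T)\to A_{\rm tex}\quad\text{if and only if}\quad n=o(T).
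$$

*If $\Lambda_1$ and $\|g\|_*$ are finite, there are positive constants $c_1,c_2,n_0$, depending only on $(g,\alpha,\rho)$, such that*

$$
V_T-\frac{c_2n}{T^2}\le R(n,T)\le V_T-\frac{c_1n}{T^2}\qquad(n_0\le n\le T).
$$

*Proof.* By (13), $R(n,T)\ge V_T-\delta(n,T)^2$. This gives the lower bounds.

Let $v=\|\Theta-L\|^2$. With $\hat N$ and $J$ taken from the empty protocol, $v=V_T-\|\hat N\|^2+\|J\|^2$. Thus $|v-V_T|\le\delta(0,T)^2$.

Measure $\bar Z$, which reveals $L$, and measure $Z$ at $n-1$ independent uniform times, all without noise. For $n\ge2$, the sample mean of $g(Z)$ minus $L$ equals $\Theta-L$ plus an uncorrelated error of variance at most $C_g(1)/(n-1)$. Using its best multiple to predict $\Theta-L$ gives

$$
R(n,T)\le\frac{v}{1+(n-1)v/C_g(1)} ,
$$

which also holds for $n=1$.

Now $Tv\to A_{\rm tex}$. Hence $\limsup TR(n,T)\le A_{\rm tex}$, with strict inequality along any subsequence on which $n/T$ is bounded below. Under the additional assumptions, $v=V_T+O(T^{-2})$. For $n_0\le n\le T$ the displayed bound falls below $v$ by an amount of order $n/T^2$, which proves the upper bound once $n_0$ is large. ∎

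The protocol in this proof has $R_\pi^{\rm lev}=0$. Thus (12) fails whenever $n/T$ does not tend to zero.

## 6. Effective Time under the Best Protocol

To isolate the state, let $\mathcal G=\sigma(\mathcal F,M)$ and $\Delta=\Theta-\beta_0(M)$. Put

$$
\mathcal I_{\rm state}(\pi)=\|\mathbb E(\Delta\mid\mathcal G)\|^2/\|\Delta\|^2 .
$$

Statements for one trait value $m$ follow by taking $\alpha=0$ and replacing $g$ by $g_m$.

For fixed protocols we use Proposition 1 of Zhang (2026a): for $f\in L^2(\phi)$, the posterior mean of $\int f\{X(t)\}dt$ has variance $\iint C_f\{q(s,t)\}$. Applying it to $f_m$ and averaging over $m$ gives

$$
\|\mathbb E(N\mid\mathcal G)\|^2=T^{-2}\sum_{k\ge2}b_k\iint q^k.\tag{15}
$$

**Theorem 2 (Optimal span per measurement).** *Let $\Lambda_1<\infty$.*

*(a) Suppose $\|g\|_*<\infty$, $A_{\rm state}>0$, and $\nu>0$. Consider adaptive protocols with budget $n$ whose measurements are point values or window averages of any length, with $\nu_d\ge\nu$. For large $T$ and integers $1\le n\le T$,*

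$$
\sup_\pi\mathcal I_{\rm state}(\pi)\asymp n/T,
$$

*with constants depending only on $(g,\alpha,\rho,\nu)$.*

*(b) Suppose $\rho\ge0$. For every $g\in L^2(\phi)$ and every fixed protocol with $D$ measurements,*

$$
\|\mathbb E(N\mid\mathcal G)\|^2\le\frac{2\tau_1^2}{\tau_2}\cdot\frac DT\cdot\frac{A_{\rm tex}}T .
$$

*For each such $\rho$, the constant $2\tau_1^2/\tau_2$ is best possible.*

*Proof.* (a) Theorem 1(ii), with $\delta$ as defined in its proof, bounds $\|\mathbb E(N\mid\mathcal G)\|^2$ by a multiple of $n/T^2$.

For the linear term, the posterior covariance is that of the realized design treated as fixed. So $\iint q=k^\top V^{-1}k$, where $V\succeq\nu^2I$ is the covariance matrix of that design given $M$. The entries of $k$ are covariances with $\int X$, and $|k_d|\le\Lambda_1$. Hence

$$
\|\mathbb E\{\beta_1(M)\bar X\mid\mathcal G\}\|^2\le\frac{b_1\Lambda_1^2\,n}{\nu^2T^2}.
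$$

Dividing by $\|\Delta\|^2\sim A_{\rm state}/T$ gives the upper bound.

For the lower bound choose an order $j\ge1$ with $b_j\tau_j>0$. Let $\Delta_j=\beta_j(M)(j!\,T)^{-1}\int H_j\{X(t)\}dt$, so that $\|\Delta_j\|^2\sim2b_j\tau_j/T$. Observe $n$ independent uniform times $t_d$ with noise level $\nu$. Given $M$, each reading yields a noisy value $Y_d'$ of $X(t_d)$ with total variance $\sigma^2=1+\nu^2/(1-\alpha)$. The statistic

$$
S=\frac{\beta_j(M)\,\sigma^j}{j!\,n}\sum_{d\le n}H_j(Y_d'/\sigma)
$$

satisfies $\mathbb E(S\mid M,X)=\Delta_j$ and $\|S\|^2\le\|\Delta_j\|^2+b_j\sigma^{2j}/n$. Therefore

$$
\|\mathbb E(\Delta\mid\mathcal G)\|^2\ge\frac{\langle S,\Delta\rangle^2}{\|S\|^2}
\ge\frac{\|\Delta_j\|^4}{\|\Delta_j\|^2+b_j\sigma^{2j}/n}\asymp\frac n{T^2}.
$$

(b) By the Schur product theorem, $q^j(\rho^i-q^i)$ is positive semidefinite for $i,j\ge1$. Since $|q(s,t)|^j\le(q_s^j+q_t^j)/2$,

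$$
\iint q^{i+j}\le\iint\rho^iq^j\le2\tau_i\int q_t^j\,dt.\tag{16}
$$

With $j=1$ and (5), this gives $\iint q^k\le4\tau_1\tau_{k-1}D$. Cauchy–Schwarz gives $\tau_k^2\le\tau_{k-1}\tau_{k+1}$, so $\tau_{k-1}/\tau_k\le\tau_1/\tau_2$ for $k\ge2$. Substitution in (15) proves the bound.

For sharpness take $g=H_2$, so that $A_{\rm tex}=2b_2\tau_2$. Partition $[0,T]$ into $D$ equal noise-free windows, with $T/D\to\infty$. Their normalized indicators $v_d$ are orthonormal and $\langle v_d,Qv_d\rangle=0$. Hence

$$
\iint q^2\ge\sum_d\langle v_d,qv_d\rangle^2=\sum_d\langle v_d,\rho v_d\rangle^2=\{4\tau_1^2+o(1)\}D .
$$

By (15), the bound is asymptotically attained. ∎

For the Ornstein–Uhlenbeck (OU) kernel $\rho(u)=e^{-|u|/\tau}$, a fixed measurement is thus worth at most $4\tau$ units of texture time, whatever the label. The next theorem shows that adaptive protocols obey no label-independent bound of this kind.

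**Theorem 3 (Two timescales at a high threshold).** *Let $\alpha=0$, $\rho(u)=e^{-|u|/\tau}$, and $g(z)=\mathbf 1\{z>a\}$. Let $\mathcal I_{\rm fix}$ and $\mathcal I_{\rm ad}$ be the suprema of $\mathcal I_\pi$ over fixed and adaptive protocols with budget $\lambda T/\tau$, where $\lambda=\lambda(a)>0$. Let $T\to\infty$ and then $a\to\infty$. Then*

$$
\mathcal I_{\rm fix}\to\begin{cases}0,&\lambda/a^2\to0,\\1,&\lambda/a^2\to\infty,\end{cases}
\qquad
\mathcal I_{\rm ad}\to\begin{cases}0,&\lambda a^2\to0,\\1,&\lambda a^2\to\infty.\end{cases}
$$

*These statements hold for both the upper and the lower limit in $T$.*

*Proof.* Rescale time so that $\tau=1$, and put $p=\Pr(U>a)$. By Lemma S3, $A_{\rm state}\asymp p/a^2$. The linear term contributes only $2\phi(a)^2=o(p/a^2)$ to this constant. For the two zero limits it therefore suffices to show that $T^2\|\mathbb E(N\mid\mathcal G)\|^2=o(pT/a^2)$.

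*Fixed protocols.* Apply (16) with $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. Lemma S4 gives $\iint q^k\le CD/k^2$ for $k\ge2$. By (15) and Lemma S3,

$$
T^2\|\mathbb E(N\mid\mathcal G)\|^2\le CD\sum_kb_k/k^2\le C\,\frac\lambda{a^2}\cdot\frac{pT}{a^2}.
$$

Conversely, averaging $g(X)$ over $n=\lfloor\lambda T\rfloor$ independent uniform times has risk at most $p/n$. Some deterministic choice of times does as well. So $1-\mathcal I_{\rm fix}\le Ca^2/\lambda$ for large $T$.

*Adaptive protocols, $\lambda a^2\to0$.* Use (8)–(10) for $f(x)=g(x)-p-\phi(a)x$, with free times defined through $f/\|f(U)\|$. Here $\|f\|_*^2\le Ca^2p$, $K=2$, and $\int e_t\le2\lambda T$.

Fix $y\ge1$. By (9), pairs with $|s-t|\le y/a^2$ contribute at most $Cy\lambda pT$ to (8). Over the remaining pairs, $\Gamma^0_{st}\le C_g(e^{-|s-t|})$ integrates to at most $Ce^{-y/32}pT/a^2$ by Lemma S3. Because of the minus sign in (8), we now need only a *lower* bound on $\Gamma_{st}$ when $s$ or $t$ is free.

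Since $f-g$ is affine, the coefficients $c_k$ in (10) may be taken to be those of $g$. Let $p_s=\Pr\{X(s)>a\mid\mathcal G\}$, so that $\sum_kc_k(s)^2\le p_s$. Put $\omega=e^{-2(a-1)^2/5}$. If $t$ is free, its standardized posterior threshold is at least $a-1$. Therefore $p_t\le\omega$ and $|c_1(t)|\le\omega$. Formula (S1) at $r=1/4$ gives $\sum_{k\ge1}4^{-k}c_k(t)^2\le\omega^2$.

If $|r_{st}|\le1/2$, then $|r_{st}|^k\le4r_{st}^22^{-k}$ for $k\ge2$. Cauchy–Schwarz gives $|\Gamma_{st}|\le4r_{st}^2\,\omega\sqrt{p_s}$. If $|r_{st}|>1/2$, we use $g\ge0$:

$$
\Gamma_{st}=\mathbb E\big[g\{X(s)\}g\{X(t)\}\mid\mathcal G\big]-p_sp_t-r_{st}c_1(s)c_1(t)\ge-2\omega\sqrt{p_s}.
$$

In both cases $\Gamma_{st}\ge-8r_{st}^2\,\omega\sqrt{p_s}$. By (10), symmetry, and $\mathbb E\sqrt{p_s}\le\sqrt p$, these terms add at most $C\omega\sqrt p\,T$ to (8). Altogether,

$$
T^2\|\mathbb E(N\mid\mathcal G)\|^2\le C\,\frac{pT}{a^2}\Big(y\lambda a^2+e^{-y/32}+\frac{a^2\omega}{\sqrt p}\Big).
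$$

The last term tends to zero because $\sqrt p=e^{-a^2/4+O(\log a)}$. Let $a\to\infty$ and then $y\to\infty$.

*Adaptive protocols, $\lambda a^2\to\infty$.* Choose a power of two $w\ge1$ with $\lambda w\to\infty$ and $w/a^2\to0$. Cut $[0,T]$ into blocks of length $w$; the leftover piece is negligible as $T\to\infty$. Say that an interval $B$ *passes* if $\int_BX>a/4$. The protocol makes the following noise-free measurements.

1. Measure the average of every block.
2. Whenever a measured interval of length greater than one passes, measure both its halves.
3. Whenever a measured unit interval passes, sample it on a grid of mesh $1/\lceil a^{12}\rceil$.

Since $\operatorname{Var}\int_BX\le2|B|$, an interval passes with probability at most $e^{-a^2/(64|B|)}$. With $z=a^2/(64w)\to\infty$, the expected cost of a block is at most

$$
1+\sum_{j\ge0}2^{j+1}e^{-2^jz}+w\lceil a^{12}\rceil e^{-a^2/64}=1+o(1).
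$$

The budget is therefore met for large $a$.

Call $t$ *missed* if some dyadic interval of length between $1$ and $w$ containing $t$ does not pass. Let $B$ be one of the dyadic intervals in this range that contain $t$. Given $X(t)=x>a$, the integral $\int_BX$ has mean at least $x(1-e^{-1})\ge a/2$ and variance at most $2|B|$. Hence

$$
\Pr\{t\text{ missed},\,X(t)>a\}\le p\,\epsilon,\qquad\epsilon=\sum_{j\ge0}e^{-2^jz}\to0 .
$$

Estimate $g\{X(t)\}$ by zero at missed times and by its value at the preceding grid point otherwise. The integrated error on a block is $W_1+W_2$, where $W_1$ is the missed occupation time and $W_2$ is the grid error. Splitting pairs at distance $y/a^2$ and using Lemma S3 gives

$$
\mathbb EW_1^2\le\frac{wp}{a^2}\big(2y\epsilon+Ce^{-y/32}\big)+w^2p^2,\qquad
\mathbb EW_2^2\le w\,\mathbb E|W_2|\le Cw^2p\,a^{-5}.
$$

As $y$ is arbitrary, both are $o(wp/a^2)$.

Each block error depends only on the path in that block. By the Markov property and Mehler's formula, the errors of blocks $i\ne j$ have correlation at most $e^{-(|i-j|-1)w}$ in absolute value. The total error thus has variance at most $5(T/w)\,o(wp/a^2)=o(pT/a^2)$. Correcting the estimator by its deterministic bias gives $\mathcal I_{\rm ad}\to1$. ∎

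At the critical budget, one fixed measurement accounts for time of order $\tau/a^2$, the duration of an excursion. One adaptive measurement accounts for time of order $\tau a^2$, the longest window whose average can reveal an excursion.

## 7. Implications for ML Benchmarks

First, Corollary 1 supplies a ceiling that does not depend on the acquisition design. For an OU state, $\alpha=0$, and a zero-threshold occupation label, Zhang (2026a) computes $A_{\rm state}=\tau\log2/2$. Here $2b_1\tau_1=\tau/\pi$. No protocol with $o(T)$ linear measurements can therefore exceed $R^2=2/(\pi\log2)\approx0.918$ in the limit. One exact average over the horizon attains this value.

Second, by (12) and (14), a sparse fixed design affects the leading-order risk only through $\bar q_\pi$. Within any class of fixed designs with $o(T)$ measurements, the best design for the mean label is asymptotically risk-optimal for every label with $A_{\rm tex}>0$.

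Third, under the conditions of Theorem 2(a), adaptive placement improves state explainability by at most a constant factor for a given label. Theorem 3 shows that, with precise long windows, the saving in measurements is unbounded as the labelled event becomes rare.

## 8. Limitations and Conclusion

The results assume a known Gaussian model, linear measurements, and squared loss. A sensor that applies $g$ before averaging is outside their scope. We report no experiments.

The absolute constant in Proposition 1 is large. Corollary 1 determines the order of the second term but not its coefficient. We have not shown that $\|g\|_*<\infty$ is necessary for that rate; it holds for all $g$ of polynomial growth and is not needed for (12). The adaptive protocol in Theorem 3 uses noise-free measurements and meets its budget in expectation.

Within this model, the trait–state decomposition extends from the variance of the label to the risk of every sparse protocol. Better design can reduce the level risk to zero. Removing a fixed fraction of the texture floor requires a number of measurements proportional to the horizon.

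---

# Technical Supplement

## S1. Gaussian Smoothing

**Lemma S1 (used in Proposition 1).** *Let $\mathbb Ef(U)^2=1$, $u_k(x,v)=\partial_x^k\mathbb Ef(x+\sqrt{1-v}\,U)$, and $\theta=e^{-6}$. Consider the box $|x|,|x'|\le1$, $0\le v,v'\le\theta$, $|z|\le2\theta$. On it, the functions $u_0$, $u_1$, and*

$$
\Psi(x,v,x',v',z)=\sum_{k\ge2}\frac{z^{k-2}}{k!}\,u_k(x,v)\,u_k(x',v')
$$

*are bounded by an absolute constant, as are their partial derivatives up to order two. The $k$th orthonormal Hermite coefficient of $f(x+\sqrt{1-v}\,\cdot\,)$ is $(1-v)^{k/2}u_k(x,v)/\sqrt{k!}$.*

*Proof.* Write $u_0(x,v)=\int f(y)\phi_{1-v}(y-x)\,dy$, where $\phi_{1-v}$ is the $\mathcal N(0,1-v)$ density. Differentiating this density gives the coefficient formula and the heat equation $\partial_vu_k=-u_{k+2}/2$.

The integral is entire in $x$. For complex $x$ and $v\le1/2$, Cauchy–Schwarz gives

$$
|u_0(x,v)|^2\le\int\frac{|\phi_{1-v}(y-x)|^2}{\phi(y)}\,dy
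=\frac1{\sqrt{1-v^2}}\exp\Big\{\frac{(\operatorname{Re}x)^2}{1+v}+\frac{(\operatorname{Im}x)^2}{1-v}\Big\}\le4e^{2|x|^2}.
$$

For real $|x|\le1$ and $k\ge1$, Cauchy's estimate on a circle of radius $\sqrt k$ yields

$$
|u_k(x,v)|\le2\,k!\,k^{-k/2}e^{2+2k}\le2e^2\,e^{2k}\sqrt{k!}.
$$

After at most two differentiations, the $k$th term of $\Psi$ is therefore bounded by a fixed polynomial in $k$ times $(2\theta e^4)^k$. Since $2\theta e^4<1/3$, the differentiated series converge uniformly. ∎

## S2. Large Eigenvalues

**Lemma S2 (used in Theorem 1).** *Let $\gamma_j$ be the eigenvalues of the kernel $\rho(s-t)$ on $L^2[0,T]$. Then $\sum_{\gamma_j>K}\gamma_j^2\le\epsilon_KT$, where $\epsilon_K$ does not depend on $T$ and tends to zero as $K\to\infty$.*

*Proof.* We use the convexity argument of Berezin (1972). Since $\rho\in L^2$, its Fourier transform $\hat\rho\ge0$ lies in $L^2$. For orthonormal eigenfunctions $v_j$ we have $\gamma_j=(2\pi)^{-1}\int_{\mathbb R}\hat\rho\,|\hat v_j|^2$. Each $|\hat v_j|^2/(2\pi)$ is a probability density, and Bessel's inequality gives $\sum_j|\hat v_j|^2\le T$ pointwise.

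The convex function $(2x-K)_+^2$ dominates $x^2\mathbf 1\{x>K\}$. Jensen's inequality therefore gives

$$
\sum_{\gamma_j>K}\gamma_j^2\le\frac T{2\pi}\int_{\mathbb R}(2\hat\rho-K)_+^2=:\epsilon_KT .
$$

Dominated convergence shows that $\epsilon_K\to0$. ∎

## S3. Ornstein–Uhlenbeck Estimates

Here $\alpha=0$, $\rho(u)=e^{-|u|}$, $g(z)=\mathbf 1\{z>a\}$ with $a\ge1$, and $p=\Pr(U>a)$. Plackett's (1954) identity states that

$$
C_g(r)=\int_0^r\frac{e^{-a^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds.\tag{S1}
$$

**Lemma S3 (used in Theorem 3).** *For $u\ge0$ and $0\le y\le a^2$,*

$$
\mathbb E\big|g\{X(u)\}-g\{X(0)\}\big|\le Cap\sqrt u,\qquad
\int_{y/a^2}^\infty C_g(e^{-u})\,du\le Ce^{-y/32}\,\frac p{a^2}.
$$

*Moreover, $\sum_{k\ge1}b_k/k^2\le Cp/a^4$ and $A_{\rm state}\asymp p/a^2$.*

*Proof.* Since $\phi(a)\le2ap$, the integrand of (S1) is at most

$$
Cap\,(1-s)^{-1/2}e^{-a^2(1-s)/4}\qquad(0\le s<1).
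$$

The first quantity in the lemma equals $2\{C_g(1)-C_g(e^{-u})\}$, so integration gives its bound.

Integration also gives $C_g(r)\le Cp\,e^{-a^2(1-r)/8}$ for $0\le r\le1$. Hence $C_g(e^{-u})\le Cp\,e^{-a^2u/16}$ for $u\le1$. Because $C_g(r)/r$ is nondecreasing, $C_g(e^{-u})\le Cp\,e^{-a^2/16}e^{-u}$ for $u\ge1$. These two estimates give the tail bound, and also

$$
\sum_{k\ge1}\frac{b_k}{k^2}=\int_0^\infty u\,C_g(e^{-u})\,du\le\frac{Cp}{a^4}.
$$

Finally, $A_{\rm state}=2\int_0^\infty C_g(e^{-u})\,du\le Cp/a^2$. For the reverse inequality, $C_g(1)\ge p/2$ and the first bound show that $C_g(e^{-u})\ge p/4$ whenever $u\le1/(Ca^2)$. ∎

**Lemma S4 (used in Theorem 3).** *Every fixed protocol with $D$ measurements satisfies $\int q_t^j\,dt\le CD/j$ for all $j\ge1$.*

*Proof.* Let $0<\epsilon\le1/16$, $h=8\epsilon$, and $E_\epsilon=\{t:q_t\ge1-\epsilon\}$. Take points $t_1<\dots<t_l$ in $E_\epsilon$ with gaps at least $h$. Let $\Sigma$ be their prior covariance matrix and put $r_i=e^{-(t_{i+1}-t_i)}$. The Markov property gives

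$$
x^\top\Sigma^{-1}x=x_1^2+\sum_{i<l}\frac{(x_{i+1}-r_ix_i)^2}{1-r_i^2}\le\frac{4|x|^2}{1-e^{-2h}}\le\frac{4|x|^2}h .
$$

Thus $\Sigma\succeq2\epsilon I$.

The posterior covariance matrix is positive semidefinite and agrees with $\Sigma$ on a subspace of dimension at least $l-D$. Its trace is therefore at least $2\epsilon(l-D)$. The trace is also at most $\epsilon l$, so $l\le2D$. Choosing a maximal such set of points gives $|E_\epsilon|\le2h\cdot2D=32\epsilon D$.

Outside $E_{1/16}$ use (5), and inside it use $q_t^j\le e^{-j(1-q_t)}$. This yields

$$
\int q_t^j\,dt\le2D\Big(\frac{15}{16}\Big)^{j-1}+\int_0^\infty je^{-j\epsilon}\,32\epsilon D\,d\epsilon\le\frac{CD}j .
$$

∎
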